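\documentclass[12pt,authoryear]{elsarticle}
\journal{}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}

\begin{document}

\begin{frontmatter}

\title{A short proof that moments of order $p \geq 1$ of Bernoulli sample means are log-convex in the sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Write $\bar X_n$ for the proportion of successes in $n$ independent $\operatorname{Bernoulli}(\theta)$ trials. Answering a question of Lamkin and Tkocz, Ouimet showed that $n \mapsto \EE(\bar X_n^p)$ is log-convex for each real $p \geq 1$, and strictly so if $p > 1$ and $0 < \theta < 1$. We prove this theorem in half a page by conditioning on the last two trials and applying H\"older's inequality. No comparison in convex order is needed. With one more step, the argument gives log-convexity for every nonnegative distribution with a finite moment of order $p \geq 1$, a result due to Gon\c{c}alves, Madrid and Ramos.
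\end{abstract}

\begin{keyword}
Bernoulli distribution, H\"older's inequality, log-convexity, moments of averages, size bias
\MSC[2020]{Primary: 60E15; Secondary: 05A20, 26D15}
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $\bar X_n$ be the average of $n$ i.i.d.\ nonnegative random variables with a finite moment of order $p \geq 1$, and put $b_n = \EE(\bar X_n^p)$. It is a classical consequence of Jensen's inequality that $b_{n+1} \leq b_n$. Log-convexity concerns the rate of this decrease: it asks that $b_n^2 \leq b_{n-1}b_{n+1}$ for $n \geq 2$, so that each new observation reduces the moment by no greater a proportion than the previous one did.

This inequality was conjectured for all $p > 1$ by \citet[Conjecture~1]{LamkinTkocz2022}, who established it when $p$ is an integer and $n \geq p^2$. They pointed out that known techniques did not seem to cover even Bernoulli summands. \citet{JiaoLi2026} later treated Gamma summands for real $p \geq 1$ and Poisson summands for integer $p \geq 1$.

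The Bernoulli case, including strictness, was settled by \citet{Ouimet2026}. That proof writes $b_n^2$ and $b_{n-1}b_{n+1}$ as expectations over a single sample of size $2n$ and compares two functions of hypergeometric variables in convex order. The comparison is an analysis of stop-loss transforms, which rests on two telescoping identities and on the interlacing of the supports.

Soon afterwards, \citet{GoncalvesMadridRamos2026} proved the whole conjecture. Theirs is the shortest earlier proof known to us, and the closest to ours. It also compares two splittings of a common sample in convex order. To do so, they construct an averaging matrix indexed by pairs of subsets, with entries that are rational functions of the observations, and they verify three summation identities for it.

The aim of this note is to prove the Bernoulli theorem, with its strictness assertion, directly from the moments. Conditioning on the last two trials expresses three consecutive moments through three shifts of one binomial variable. In the resulting $2 \times 2$ determinant, all terms cancel except those in which both trials are successes, and H\"older's inequality bounds what is left. The proof involves no sample of size $2n$, no averaging matrix and no binomial coefficient, and strictness needs no separate computation.

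We also show that one more step extends the argument to all nonnegative summands with a finite $p$th moment. That step is a counterpart of the weights of \citet{GoncalvesMadridRamos2026}, which likewise single out two observations; see the end of Section~\ref{sec:general}. Our argument is specific to power functions, and we do not reprove the convex-order comparisons of the two earlier papers.

Notation is set up in Section~\ref{sec:definitions}. Section~\ref{sec:results} contains the statements, and Section~\ref{sec:proofs} contains their proofs.

\section{Definitions and notation}\label{sec:definitions}

In what follows, $p \geq 1$ is real and $X_1, X_2, \ldots$ are i.i.d.\ nonnegative random variables with $\EE(X_1^p) < \infty$. For $n \geq 1$, set
\[
S_n = X_1 + \cdots + X_n, \qquad M_n = \EE(S_n^p), \qquad b_n = \EE[(S_n/n)^p] = n^{-p}M_n.
\]
Since $(n-1)(n+1) = n^2 - 1$, the inequality $b_n^2 \leq b_{n-1}b_{n+1}$ is equivalent, for $n \geq 2$, to
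\begin{equation}\label{eq:goal}
M_{n-1}M_{n+1} \geq (1 - n^{-2})^p M_n^2,
\end{equation}
and the strict versions are equivalent as well. For $p > 1$ and a nonnegative random variable $T$ with $0 < \EE(T^p) < \infty$, we write
\[
\delta(T) = \frac{\EE(T^{p-1})}{\EE(T^p)}.
\]

\section{Results}\label{sec:results}

Our main contribution is a new proof of the following statement, which is Theorem~3.1 of \citet{Ouimet2026}.

\begin{theorem}\label{thm:Bernoulli}
Suppose that $X_1, X_2, \ldots$ are independent $\operatorname{Bernoulli}(\theta)$ variables, where $\theta \in [0,1]$. For every real $p \geq 1$,
\begin{equation}\label{eq:main}
b_n^2 \leq b_{n-1}b_{n+1}, \qquad n \geq 2.
\end{equation}
When $p > 1$ and $0 < \theta < 1$, the inequality is strict for all $n \geq 2$.
\end{theorem}

We use H\"older's inequality in the following form.

\begin{lemma}\label{lem:shift}
Let $p > 1$, and let $T$ be a nonnegative random variable with $0 < \EE(T^p) < \infty$. If $h$ is a real number such that $T + h \geq 0$, then $1 + h\delta(T) \geq 0$ and
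\[
\EE[(T + h)^p] \geq \EE(T^p)\{1 + h\delta(T)\}^p.
\]
\end{lemma}

The same lemma yields the general form of the conjecture, which is contained in Corollary~3 of \citet{GoncalvesMadridRamos2026}. This extension plays no part in the proof of Theorem~\ref{thm:Bernoulli}.

\begin{proposition}\label{prop:general}
Inequality \eqref{eq:main} holds for every real $p \geq 1$ and all i.i.d.\ nonnegative random variables $X_1, X_2, \ldots$ with $\EE(X_1^p) < \infty$.
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:shift}}

By H\"older's inequality,
\[
0 \leq \EE[(T + h)T^{p-1}] \leq \{\EE[(T + h)^p]\}^{1/p}\{\EE(T^p)\}^{1 - 1/p}.
\]
The middle term equals $\EE(T^p)\{1 + h\delta(T)\}$. Taking $p$th powers gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:Bernoulli}}

If $p = 1$ or $\theta \in \{0,1\}$, then $b_n = \theta$ for all $n$. So let $p > 1$, $0 < \theta < 1$ and $n \geq 2$, and put
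\[
T = S_{n-1} + 1, \qquad \delta = \delta(T), \qquad a_j = \EE[(S_{n-1} + j)^p], \quad j \in \{0,1,2\}.
\]
As $1 \leq T \leq n$ and $\PP(T < n) > 0$, we have $1/n < \delta \leq 1$. Symmetry among the trials gives the classical size-bias identity
\begin{equation}\label{eq:size.bias}
M_n = \sum_{i=1}^n \EE(X_iS_n^{p-1}) = n\theta\,\EE(T^{p-1}) = n\theta\delta a_1.
\end{equation}

Conditioning on $X_n$ and $X_{n+1}$, we find
\[
M_{n-1} = a_0, \quad M_n = (1-\theta)a_0 + \theta a_1, \quad M_{n+1} = (1-\theta)^2a_0 + 2\theta(1-\theta)a_1 + \theta^2a_2,
\]
and therefore
\begin{equation}\label{eq:determinant}
M_n^2 - M_{n-1}M_{n+1} = \theta^2(a_1^2 - a_0a_2).
\end{equation}

Lemma~\ref{lem:shift} with $h = -1$ and $h = 1$ gives $a_0 \geq a_1(1-\delta)^p$ and $a_2 \geq a_1(1+\delta)^p$. Hence
\[
a_1^2 - a_0a_2 \leq a_1^2\,g(\delta^2), \qquad \text{where } g(s) = 1 - (1-s)^p.
\]
The function $g$ is strictly concave on $[0,1]$ and vanishes at $0$, so $g(s)/s$ is strictly decreasing on $(0,1]$. Dividing \eqref{eq:determinant} by the square of \eqref{eq:size.bias} and using $\delta^2 > n^{-2}$, we conclude that
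\[
1 - \frac{M_{n-1}M_{n+1}}{M_n^2} \leq \frac{g(\delta^2)}{n^2\delta^2} < g(n^{-2}) = 1 - (1 - n^{-2})^p.
\]
This is \eqref{eq:goal} with strict inequality. \qed

\subsection{Proof of Proposition~\ref{prop:general}}\label{sec:general}

We may assume that $p > 1$ and $\PP(X_1 > 0) > 0$, since otherwise $b_n$ does not depend on $n$. Fix $n \geq 2$ and, for real $x \geq 0$, put
\[
a_x = \EE[(S_{n-1} + x)^p], \qquad \delta_x = \delta(S_{n-1} + x).
\]
Let $x, y \geq 0$. Lemma~\ref{lem:shift}, applied with $(T,h) = (S_{n-1} + x, -x)$ and with $(T,h) = (S_{n-1} + y, x)$, shows that $0 \leq x\delta_x \leq 1$ and
\[
a_0a_{x+y} \geq a_xa_y\{(1 - x\delta_x)(1 + x\delta_y)\}^p = a_xa_y\{1 - xy\delta_x\delta_y + x\Delta\}^p,
\]
where $\Delta = \delta_y - \delta_x + (y - x)\delta_x\delta_y$. When $\Delta \geq 0$, it follows that
\begin{equation}\label{eq:pair}
a_0a_{x+y} \geq a_xa_y(1 - xy\delta_x\delta_y)^p.
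\end{equation}
Exchanging $x$ and $y$ reverses the sign of $\Delta$ and leaves \eqref{eq:pair} unchanged. Thus \eqref{eq:pair} holds for all $x, y \geq 0$.

Now write $X = X_n$ and $Y = X_{n+1}$. By independence and symmetry,
\[
\EE(a_X) = M_n, \qquad \EE(a_{X+Y}) = M_{n+1}, \qquad \EE(a_XX\delta_X) = \EE(X_nS_n^{p-1}) = \frac{M_n}{n}.
\]
So $a_Xa_Y/M_n^2$ is a probability density with respect to $\PP$, under which $XY\delta_X\delta_Y$ has mean $n^{-2}$. By \eqref{eq:pair} and Jensen's inequality for this density,
\[
M_{n-1}M_{n+1} = \EE(a_0a_{X+Y}) \geq \EE[a_Xa_Y(1 - XY\delta_X\delta_Y)^p] \geq M_n^2(1 - n^{-2})^p,
\]
which is \eqref{eq:goal}. \qed

\medskip

Instead of using the sign of $\Delta$, one can eliminate $\Delta$ by averaging $(1 - x\delta_x)(1 + x\delta_y)$ and $(1 - y\delta_y)(1 + y\delta_x)$ with the weights $y/(x+y)$ and $x/(x+y)$, when $x + y > 0$. These are the weights that occur in the matrix of \citet{GoncalvesMadridRamos2026} for the block sizes $(n,n)$ and $(n-1,n+1)$. For Bernoulli summands neither device is needed: \eqref{eq:pair} is an equality unless $x = y = 1$, and in that case $\Delta = 0$.

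\end{document}
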